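# Converse existence theorems for parametric variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a variational inequality for a quasilinear system in divergence form, with Carathéodory coefficients of standard growth, is solvable on every nonempty bounded closed convex subset of $W_0^{1,q}$. For the optimality condition of a maximum of integral functionals (compact parameter set, $C^1$ integrands with a lower bound independent of the gradient), this happens exactly when the maximum is sequentially weakly lower semicontinuous. For a single integral, the condition is quasiconvexity. For a scalar equation without parameters, monotonicity in the gradient is necessary. For a general system satisfying a weak sign condition, solvability with every load that depends weakly continuously on the unknown through one real parameter is equivalent to pseudomonotonicity in the sense of Brézis.

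*Mathematics Subject Classification:* 47J20, 49J40, 49J45, 47H05.

*Key words and phrases:* parametric variational inequalities, pseudomonotone operators, minimax problems, quasiconvexity.

## 1. Introduction

The classical existence theory for nonlinear variational inequalities rests on the monotonicity conditions of Leray and Lions [11] and on the pseudomonotonicity of Brézis [3]. Inoan and Kolumbán [7] extended it to inequalities containing a supremum over a parameter set $P(u)$ that depends on the unknown. Their motivation was the optimality condition for minimizing

$$J(u)=\max_{p\in\Lambda}\int_\Omega L(p,x,u,\nabla u)\,dx$$

on a closed convex set $K$. These results give sufficient conditions. Here we find necessary and sufficient conditions for solvability on all nonempty bounded closed convex sets. Under the hypotheses listed in Section 2, we prove the following.

- The optimality condition for $J$ is solvable on all such sets if and only if $J$ is sequentially weakly lower semicontinuous. We also give an equivalent condition on $L$ (Theorem 9).
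- Without parameters, solvability on all such sets forces quasiconvexity in the variational case and monotonicity in the scalar case (Corollary 10).
- If the load may depend on the unknown through one real parameter, solvability for all such sets and loads is equivalent to pseudomonotonicity (Theorem 11).

The closest earlier result is that of Ernst and Théra [5]. They proved that a bounded *linear* operator on a Hilbert space gives solvable inequalities for all such sets and all right-hand sides if and only if it is pseudomonotone. The literal nonlinear analogue is false, even for differential operators (Remark 12).

For nonlinear differential operators, the relation between pseudomonotonicity and conditions on the coefficients was studied in [2], [10]. Morrey [12] showed that lower semicontinuity requires quasiconvexity, and Ball and Murat [1] showed that without it a lower order perturbation can prevent the minimum from being attained. These results do not exclude solutions of the inequality, since a functional without minimizers may have many stationary points. We construct sets on which there are none. The sets depend on the operator, and we make no claim about a prescribed constraint such as an obstacle.

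Section 2 contains the hypotheses and the auxiliary results. The two constructions and the main theorems are in Section 3.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be nonempty, open and bounded, with $n,m\ge1$ and $1<q<\infty$. Put $X=W_0^{1,q}(\Omega;\mathbb R^m)$, $\|u\|=\|\nabla u\|_{L^q}$ and $Q=(0,1)^n$. We call $K\subset X$ *admissible* if it is nonempty, bounded, closed and convex.

Let $\Lambda$ be a compact metric space and $\emptyset\ne P(u)\subset\Lambda$. The problem is to find

$$u\in K\quad\text{with}\quad\sup_{p\in P(u)}\langle\mathcal A(p,u),w-u\rangle\ge0\quad\text{for all }w\in K,\tag{1}$$

where

$$\langle\mathcal A(p,u),w\rangle=\int_\Omega A(p,x,u,\nabla u):\nabla w+a_0(p,x,u,\nabla u)\cdot w\,dx .$$

Fix $c>0$ and a nonnegative $b\in L^q(\Omega)$. We always assume:

**(H1)** $A(p,x,\eta,\xi)$ and $a_0(p,x,\eta,\xi)$ are measurable in $x$ and continuous in $(p,\eta,\xi)$.

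**(H2)** $|A|+|a_0|\le c\,(b(x)+|\eta|+|\xi|)^{q-1}$.

Then $\mathcal A:\Lambda\times X\to X^*$ is continuous and bounded on bounded sets. If $\Lambda$ is a singleton, we omit $p$ and write $Tu$ for $\mathcal A(p,u)$. Two more hypotheses are used only where stated.

**(H3)** $A:\xi\ge-c\,(b(x)+|\eta|)(b(x)+|\eta|+|\xi|)^{q-1}$.

**(H4)** $A=L_\xi$ and $a_0=L_\eta$, where $L$ is measurable in $x$, continuous in $(p,\eta,\xi)$, and
$$-c\,(b(x)+|\eta|)^q\le L\le c\,(b(x)+|\eta|+|\xi|)^q .$$

Condition (H3) is weaker than the usual pointwise coercivity.

Recall that $T$ is *pseudomonotone* if $u_k\rightharpoonup u$ and $\limsup\langle Tu_k,u_k-u\rangle\le0$ imply $\liminf\langle Tu_k,u_k-w\rangle\ge\langle Tu,u-w\rangle$ for all $w$. A function $F$ is *quasiconvex at* $\xi$ if $\int_QF(\xi+\nabla\psi)\ge F(\xi)$ for all $\psi\in C_c^\infty(Q;\mathbb R^m)$.

**Theorem 1** (Brézis [3]). *The variational inequality for a bounded, continuous, pseudomonotone operator on a separable reflexive Banach space has a solution on every admissible set.*

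**Lemma 2** ([6]). *Let $D$ be a ball. Every bounded sequence in $W^{1,q}(D;\mathbb R^m)$ has a subsequence $z_k$ for which there is a bounded sequence $y_k$ in this space with $|\nabla y_k|^q$ equi-integrable and $|\{(y_k,\nabla y_k)\ne(z_k,\nabla z_k)\}|\to0$.*

The next two lemmas are standard.

**Lemma 3.** *Let $F(x,\eta,\xi)$ be a Carathéodory function with the bounds in (H4). Suppose that $F(x,u(x),\cdot)$ is quasiconvex at $\nabla u(x)$ for a.e. $x$. If $u_k\rightharpoonup u$ in $X$, then*
$$\liminf\int_\Omega F(x,u_k,\nabla u_k)\ge\int_\Omega F(x,u,\nabla u).$$

*Proof.* Pass to a subsequence realizing the lower limit, with $u_k\to u$ in $L^q$ and with $\nabla u_k$ generating a Young measure $\nu_x$. The negative parts of the integrands are equi-integrable, so the limit is at least $\int_\Omega\int F(x,u(x),\cdot)\,d\nu_x\,dx$.

By [8], for a.e. $x$ the measure $\nu_x$ satisfies Jensen's inequality for all quasiconvex functions that are bounded below and have $q$-growth. Apply this to the quasiconvex envelope of $F(x,u(x),\cdot)$. By Dacorogna's formula [4], the envelope agrees with that function at $\nabla u(x)$. □

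**Lemma 4.** (a) *For $R,\varepsilon>0$ there is a bounded function $\tilde A(p,x,\eta,\xi)$, Lipschitz in $(x,\eta,\xi)$ uniformly in $p$, such that*
$$\int_\Omega|(A-\tilde A)(p,x,\eta(x),\xi(x))|\,dx\le\varepsilon$$
*whenever $p\in\Lambda$ and $\|\eta\|_{L^q}+\|\xi\|_{L^q}\le R$.*

(b) *Fix $p$. If $|\eta_k|^q+|\xi_k|^q$ is equi-integrable and $(\eta_k'-\eta_k,\xi_k'-\xi_k)\to0$ in $L^q$, then $A(p,x,\eta_k',\xi_k')-A(p,x,\eta_k,\xi_k)\to0$ in $L^{q'}$. The same holds for $a_0$.*

*Proof.* (a) Multiply $A$ by a continuous compactly supported cut-off in $(\eta,\xi)$, equal to 1 for $|\eta|+|\xi|\le M$. By (H2) and the inequalities of Hölder and Chebyshev, the error is $O(1/M)$. The product is a Bochner integrable function of $x$ with values in the separable space $C_0(\Lambda\times\mathbb R^m\times\mathbb R^{m\times n})$. Finite sums of products of bounded Lipschitz functions are dense in this Bochner space.

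(b) For a.e. $x$ the coefficients are uniformly continuous on bounded sets, so the differences tend to zero in measure. Now use (H2) and Vitali's theorem. □

A *pattern* is a map $x\mapsto\varphi_x\in C_c^\infty(Q;\mathbb R^m)$ that is constant on each of finitely many disjoint dyadic cubes contained in $\Omega$, and zero outside their union $\Omega'$. Define

$$G_\varphi(p,u,t)=\int_\Omega\int_QA\big(p,x,u(x),\nabla u(x)+t\nabla\varphi_x(y)\big):\nabla\varphi_x(y)\,dy\,dx,$$

$$W_\varphi(p,u)=\int_0^1G_\varphi(p,u,t)\,dt .$$

By Lemma 4(a), $G_\varphi$ is bounded and uniformly continuous in $(u,t)$ on bounded sets, uniformly in $p$.

The following lemma produces many sparse copies of a pattern. For every superposition of them, the action of $\mathcal A$ on each copy is described by the same function of that copy's amplitude.

**Lemma 5.** *Given $u_0\in X$ and a pattern $\varphi$, there is a constant $C_0$ with the following property. Let $0<\delta\le1$ and $h_j=2^{-nl_j}$, where $l_j\in\mathbb N$. Then there are $w_j\in C_c^\infty(\Omega;\mathbb R^m)$ with $\sum\|w_j\|_\infty\le1$ such that, whenever $\alpha_j\in[0,1]$ and $\sum h_j\alpha_j\le\delta$, the function $u=u_0+\sum\alpha_jw_j$ satisfies $\|u-u_0\|\le C_0\delta^{1/q}$ and*

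$$\big|h_j^{-1}\langle\mathcal A(p,u),w_j\rangle-G_\varphi(p,u,\alpha_j)\big|\le C_0h_j^{1/q}\qquad\text{for all }j\text{ and }p.\tag{2}$$

*Proof.* Let $\varphi_x^j$ be the $\mathbb Z^n$-periodic function equal to $2^{-l_j}\varphi_x(2^{l_j}y)$ on $2^{-l_j}Q$ and to zero on the rest of $Q$. Put
$$w_j(x)=2^{-s_j}\varphi_x^j(2^{s_j}x).$$
We choose the integers $s_j$ successively. We require that $2^{-s_1}$ be at most the side of every cube of the pattern, that $s_{j+1}\ge s_j+l_j$, and that $\|w_j\|_\infty\le2^{-j}h_j^2$. Further lower bounds are imposed below.

The function $w_j$ vanishes outside
$$E_j=\{x\in\Omega':2^{s_j}x\in\mathbb Z^n+2^{-l_j}Q\}.$$
These sets depend on disjoint blocks of binary digits. They are therefore independent, with probabilities $h_j$, for normalized Lebesgue measure on $\Omega'$. If $Z=\sum\alpha_j1_{E_j}$, the mean of $e^Z$ is at most $\prod(1+2h_j\alpha_j)\le e^{2\delta}$. Since $Z^q\le C(e^Z-1)$ and $\sum\alpha_j|\nabla w_j|\le CZ$, the series converges in $X$ and the norm bound follows.

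Fix $j$. The term containing $a_0$ in $\langle\mathcal A(p,u),w_j\rangle$ is $O(h_j^2)$. Put $\zeta=\nabla u-\alpha_j\nabla w_j$. We claim that, if $s_j$ and then $s_{j+1}$ are large enough,

$$\int_\Omega A(p,x,u,\nabla u):\nabla w_j=h_j\int_\Omega\int_QA(p,x,u,\zeta+\alpha_j\nabla\varphi_x):\nabla\varphi_x\,dy\,dx+O(h_j^2),\tag{3}$$

uniformly in $p$, $\alpha$ and all later choices. By Lemma 4(a) with $\varepsilon=h_j^2$, we may replace $A$ by a bounded Lipschitz function $\tilde A$ that does not depend on the $s_i$.

Let $\Gamma=2^{s_j-s_{j+1}}\mathbb Z^n\cap[0,1)^n$. For $y\in\Gamma$, let $\tau_y$ translate each dyadic cube of side $2^{-s_j}$ in $\Omega'$ cyclically by $2^{-s_j}y$. This map preserves measure and moves points by at most $\sqrt n\,2^{-s_j}$. It leaves $\varphi_x$ unchanged, as well as $w_i$ and $\nabla w_i$ for $i>j$. The functions $u_0,w_1,\dots,w_{j-1}$ are already fixed. Hence
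$$\|u\circ\tau_y-u\|_{L^1(\Omega')}+\|\zeta\circ\tau_y-\zeta\|_{L^1(\Omega')}\to0\qquad(s_j\to\infty),$$
uniformly in $y$, $\alpha$ and the later choices.

Change variables by $\tau_y$ on the left of (3) and average over $\Gamma$. For large $s_j$ we obtain, up to an error $h_j^2$,
$$\int_{\Omega'}\frac1{\#\Gamma}\sum_{y\in\Gamma}\tilde A\big(p,x,u,\zeta+\alpha_j\nabla\varphi_x^j(2^{s_j}x+y)\big):\nabla\varphi_x^j(2^{s_j}x+y)\,dx .$$
The averages are Riemann sums of periodic functions with a common Lipschitz constant. They converge uniformly to the integrals over $Q$ as $s_{j+1}\to\infty$. Rescaling $2^{-l_j}Q$ to $Q$ proves (3).

Finally, $\zeta=\nabla u$ outside $E_j$. By (H2) and Hölder's inequality, the double integral in (3) differs from $G_\varphi(p,u,\alpha_j)$ by $O(h_j^{1/q})$. □

In the last two lemmas $\Lambda$ is a singleton. Write $\sigma(u)=A(x,u,\nabla u)$ and $\sigma_0(u)=a_0(x,u,\nabla u)$.

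**Lemma 6.** *Assume (H3), and suppose that $T$ is not pseudomonotone. Then there are $u_0\in X$, a ball $B\subset\Omega$ and a sequence $z_k\rightharpoonup0$ in $X$ such that:*

(a) *$z_k=0$ on $B$, and $|\nabla z_k|^q$ is equi-integrable;*

(b) *$(\sigma,\sigma_0)(u_0+z_k)\rightharpoonup(\bar\sigma,\bar\sigma_0)$ in $L^{q'}$, so that $T(u_0+z_k)$ has a weak limit $\chi$;*

(c) *$(\sigma(u_0+z_k)-\bar\sigma):\nabla z_k\rightharpoonup-\gamma$ in $L^1$, where $\gamma\ge0$;*

(d) *$\gamma\ne0$ or $\chi\ne Tu_0$.*

*Proof.* By the definition of pseudomonotonicity, there are $u_k\rightharpoonup u_0$ with
$$Tu_k\rightharpoonup\chi',\qquad\langle Tu_k,u_k-u_0\rangle\to-c_0\le0,$$
where $c_0>0$ or $\chi'\ne Tu_0$. Extend $u_k-u_0$ by zero and apply Lemma 2. We obtain $y_k\to0$ in $L^q$ and exceptional sets $F_k$ with $|F_k|\to0$.

Along a subsequence, $(\sigma,\sigma_0)(u_0+y_k)$ and $(\sigma,\sigma_0)(u_k)$ have a common weak limit. By the Dunford–Pettis theorem, we may also assume $\sigma(u_0+y_k):\nabla y_k\rightharpoonup-\gamma'$ in $L^1$. Conditions (H2), (H3) and Hölder's inequality give
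$$\liminf\int_{F_k\cap\Omega}\sigma(u_k):\nabla(u_k-u_0)\ge0 .$$
Therefore $\int_\Omega\gamma'\ge c_0$.

Let $B$ be a small ball and $E=\{\gamma'\ge0\}\setminus B$. Choose $\theta_k\in C_c^\infty(\Omega\setminus\bar B;[0,1])$ converging a.e. to $1_E$. Pass to a subsequence of $(y_k)$ so that $\|\nabla\theta_k\|_\infty\|y_k\|_{L^q}\to0$, and put $z_k=\theta_ky_k$. Then $\nabla z_k-1_E\nabla y_k\to0$ in $L^q$. By Lemma 4(b),
$$\sigma(u_0+z_k)-1_E\,\sigma(u_0+y_k)-1_{\Omega\setminus E}\,\sigma(u_0)\to0\quad\text{in }L^{q'},$$
and likewise for $\sigma_0$. This gives (a)–(c), with $\gamma=1_E\gamma'$.

If $\gamma'\ne0$, it is positive on a set of positive measure, so $\gamma\ne0$ when $B$ is small. If $\gamma'=0$, then $c_0=0$, $\chi'\ne Tu_0$ and $E=\Omega\setminus B$. In this case $\chi\to\chi'$ as $|B|\to0$, and (d) follows again. □

**Lemma 7.** *Under the hypotheses of Lemma 6, there are $u_0\in X$, a ball $B\subset\Omega$, functions $v_j\in X$ $(j\ge0)$ vanishing on $B$, and $f_0\in X^*$ agreeing with $Tu_0$ on functions supported in $B$, such that:*

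(a) *$v_j\rightharpoonup0$, $\|v_{j+1}-v_j\|\to0$, and $|\nabla v_j|^q$ is equi-integrable;*

(b) *$\liminf_{j\to\infty}\inf_i\langle T(u_0+v_j)-f_0,v_i-v_j\rangle\ge0$;*

(c) *$\langle Tu_0-f_0,v_0\rangle<0$.*

*Proof.* Take the objects of Lemma 6. Let $S$ range over the slabs $\{x\in\Omega:s<x_1<t\}$. For fixed $g\in L^r$ with $r<\infty$, the functions $1_Sg$ form a compact subset of $L^r$. After passing to a subsequence, we can therefore assume
$$\sup_S\Big|\int_S(\sigma(u_0+z_k)-\bar\sigma):\nabla z_l\Big|\le2^{-\max(k,l)}\qquad(k\ne l).\tag{4}$$
For $k=l\to\infty$, these integrals converge to $-\int_S\gamma$. The convergence is uniform in $S$, by equi-integrability.

Choose $\ell_k\to0$ with $(\|z_k\|_{L^q}+\|z_{k+1}\|_{L^q})/\ell_k\to0$. As $t$ crosses a large interval, the functions
$$\theta z_{k+1}+(1-\theta)z_k,\qquad\theta(x)=\min\{1,(t-x_1)_+/\ell_k\},$$
form a continuous path in $X$ from $z_k$ to $z_{k+1}$. Divide it into finitely many steps of norm at most $1/k$. List the division points, for $k=1,2,\dots$, as $v_1,v_2,\dots$.

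If $v_j$ corresponds to $(k,t)$, put $k_j(x)=k+1$ for $x_1<t$ and $k_j(x)=k$ otherwise. Then $\nabla v_j(x)-\nabla z_{k_j(x)}(x)\to0$ in $L^q$, and (a) holds. Lemma 4(b) and (4) give $T(u_0+v_j)\rightharpoonup\chi$ and
$$\langle T(u_0+v_j)-\chi,v_i\rangle=-\int_{\{k_i=k_j\}}\gamma+o(1)\qquad(i,j\to\infty).\tag{5}$$

The functional $\chi-Tu_0$ is represented by fields that vanish on $B$. If $\chi\ne Tu_0$, put $f_0=\chi$ and choose $v_0$ satisfying (c). We can modify $v_0$ inside $B$ so that it vanishes on a smaller ball, which we rename $B$.

If $\chi=Tu_0$, then $\int\gamma>0$. Choose $0\ne v_0\in C_c^\infty(\Omega\setminus\bar B;\mathbb R^m)$ and put $\langle f_0,w\rangle=\langle\chi,w\rangle+\varepsilon\int v_0\cdot w$, with $\varepsilon>0$ small. In both cases (c) holds, and
$$\sup_i|\langle f_0-\chi,v_i\rangle|\le\int_\Omega\gamma .$$

It suffices to check (b) along sequences $j\to\infty$ for which $i$ is constant or tends to infinity. For constant $i$, the limit is $\int\gamma-\langle f_0-\chi,v_i\rangle\ge0$. For $i\to\infty$, the expression equals $\int_{\{k_i\ne k_j\}}\gamma+o(1)$ by (5). □

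## 3. The main results

The first construction imitates the linear function $-\sum m_k$ on the set
$$\Big\{m_k\ge0:\ \sum(1+2^{-k})m_k\le1\Big\}.$$
This function has no stationary point, because moving mass to a later index makes room for more mass. Below, $m_k$ is the amount of oscillation in a block of functions $w_j$. The amplitudes in each block descend from 1 to 0 in small steps. Shifting them turns the action of $\mathcal A$ into a Riemann sum for $G_\varphi$.

**Proposition 8.** *Let $\Lambda_0\subset\Lambda$, $u_0\in X$ and $\kappa>0$. Suppose that a pattern $\varphi$ satisfies $W_\varphi(p,u_0)\le-2\kappa$ for all $p\in\Lambda_0$. Then every norm neighbourhood $U$ of $u_0$ contains an admissible set $K$ such that for each $u\in K$ there is $w\in K$ with*
$$\sup_{p\in\Lambda_0}\langle\mathcal A(p,u),w-u\rangle<0 .$$

*Proof. Step 1: the set.* Choose $\delta\in(0,1]$ so that the closed ball of radius $C_0\delta^{1/q}$ about $u_0$ lies in $U$, and so that $W_\varphi(p,u)\le-\kappa$ on this ball for $p\in\Lambda_0$.

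For $k\ge1$ put $\varepsilon_k=2^{-k-3}\kappa$. Choose an integer $r_k\ge k$ such that, on the same ball and for all $p$,
$$|G_\varphi(p,u,t)-G_\varphi(p,u,t')|\le\varepsilon_k\qquad(t,t'\in[0,1],\ |t-t'|\le1/r_k).\tag{6}$$
Then choose a positive integer power $h_k$ of $2^{-n}$ and an integer $N_k\ge r_k$ with
$$C_0h_k^{1/q}\le\varepsilon_k,\qquad h_kr_k\le2^{-k}\delta,\qquad N_kh_k\ge2\delta r_k .$$
Apply Lemma 5 to the sequence in which each $h_k$ is repeated $N_k$ times. Denote the resulting functions by $w_{k,i}$, $1\le i\le N_k$.

For coefficients $\alpha=(\alpha_{k,i})$, set $\alpha_{k,0}=1$, $\alpha_{k,N_k+1}=0$ and $d_{k,i}=\alpha_{k,i-1}-\alpha_{k,i}$. Let $K$ consist of the functions $u_0+\sum\alpha_{k,i}w_{k,i}$ for which

$$0\le d_{k,i}\le1/r_k\qquad(k\ge1,\ 1\le i\le N_k+1),\tag{7}$$

$$M(\alpha):=\sum_k(1+2^{-k})h_k\sum_{i=1}^{N_k}\alpha_{k,i}\le\delta .\tag{8}$$

The coefficients $\alpha^*_{k,i}=(1-i/r_k)_+$ satisfy (7), and $M(\alpha^*)<\delta$. Thus (7) and (8) define a nonempty convex set, which is compact in the product topology. Its image $K$ is convex, compact in $L^q$ and bounded in $X$. Hence $K$ is admissible, and $K\subset U$.

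By (8) and the monotonicity of $\alpha_{k,i}$ in $i$, we have
$$d_{k,N_k+1}=\alpha_{k,N_k}\le1/(2r_k).\tag{9}$$

*Step 2: two kinds of directions.* Fix $u\in K$, with coefficients $\alpha$. Put
$$R_{k,i}=\frac1{h_k}\sum_{j=i+1}^{N_k}d_{k,j}w_{k,j}\quad(0\le i\le N_k),$$
$$S_{k,i}=-\frac1{h_k}\sum_{j=i}^{N_k}d_{k,j+1}w_{k,j}\quad(1\le i\le N_k).$$

Adding a small positive multiple of $R_{k,i}$ preserves (7). Indeed, for $i<N_k$ the increment $d_{k,i+1}$ is multiplied by a factor in $[0,1]$. The increments $d_{k,j}$ with $i+1<j\le N_k$ become convex combinations of $d_{k,j}$ and $d_{k,j-1}$. The last increment has room to increase, by (9).

If $d_{k,i}<1/r_k$, adding a small positive multiple of $S_{k,i}$ also preserves (7). Now $d_{k,i}$ has room to increase, and every later increment becomes a convex combination of itself and its successor (zero, for the last one).

The rates of change of $M$ in the directions $R_{k,i}$ and $S_{k,i}$ are, respectively,
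$$(1+2^{-k})(\alpha_{k,i}-\alpha_{k,N_k})\qquad\text{and}\qquad-(1+2^{-k})\alpha_{k,i}.\tag{10}$$
By (2) and (6), for every $p$,
$$\Big|\langle\mathcal A(p,u),R_{k,i}\rangle-\int_{\alpha_{k,N_k}}^{\alpha_{k,i}}G_\varphi(p,u,t)\,dt\Big|\le2\varepsilon_k,\tag{11}$$
$$\Big|\langle\mathcal A(p,u),S_{k,i}\rangle+\int_0^{\alpha_{k,i}}G_\varphi(p,u,t)\,dt\Big|\le2\varepsilon_k\alpha_{k,i}.\tag{12}$$

*Step 3: the choice of $w$.* By (9) and (11), $\langle\mathcal A(p,u),R_{l,0}\rangle\to W_\varphi(p,u)$ as $l\to\infty$, uniformly in $p$. If $M(\alpha)<\delta$, we take $w=u+\theta R_{l,0}$, with $l$ large and then $\theta>0$ small.

Suppose that $M(\alpha)=\delta$. Then $\alpha\ne\alpha^*$, so there are $k$ and $1\le i\le N_k$ with $d_{k,i}<1/r_k$ and $a:=\alpha_{k,i}>0$. For $l>k$, choose $0\le i_l\le N_l$ with $|\alpha_{l,i_l}-a|\le1/r_l$, and put
$$V_l=S_{k,i}+R_{l,i_l}+2^{-k-1}a\,R_{l+1,0}.$$
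The three terms act on different blocks, so small positive multiples of $V_l$ preserve (7). By (9) and (10), the rate of change of $M$ in the direction $V_l$ tends to
$$-(1+2^{-k})a+a+2^{-k-1}a<0 .$$
In $\langle\mathcal A(p,u),V_l\rangle$, the two integrals over $[0,a]$ given by (11) and (12) cancel in the limit. Thus
$$\limsup_{l\to\infty}\sup_{p\in\Lambda_0}\langle\mathcal A(p,u),V_l\rangle\le2\varepsilon_ka-2^{-k-1}\kappa a<0 .$$
Take $w=u+\theta V_l$, with $l$ large and then $\theta>0$ small. □

We apply this to the minimax problem.

**Theorem 9.** *Assume (H1), (H2) and (H4), and put*
$$I(p,u)=\int_\Omega L(p,x,u,\nabla u)\,dx,\qquad J(u)=\max_{p\in\Lambda}I(p,u),$$
$$P(u)=\{p\in\Lambda:I(p,u)=J(u)\}.$$
*The following statements are equivalent.*

(a) *Inequality (1) has a solution for every admissible $K$.*

(b) *$J$ attains its minimum on every admissible $K$.*

(c) *$J$ is sequentially weakly lower semicontinuous.*

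(d) *For every $u\in X$ there is a probability measure $\pi$ on $P(u)$ such that, for a.e. $x$, the function $\xi\mapsto\int L(p,x,u(x),\xi)\,d\pi(p)$ is quasiconvex at $\nabla u(x)$.*

*Proof.* Since $I$ is continuous, $P$ has compact values and is upper semicontinuous for the norm topology.

(d)⇒(c). If $u_k\rightharpoonup u$, Lemma 3 gives
$$\liminf J(u_k)\ge\liminf\int I(p,u_k)\,d\pi\ge\int I(p,u)\,d\pi=J(u).$$

(c)⇒(b). Admissible sets are weakly sequentially compact.

(b)⇒(a). Let $u$ minimize $J$ on $K$, and let $w\in K$. Put $u_t=u+t(w-u)$ and choose $p_t\in P(u_t)$. Then $I(p_t,u_t)\ge I(p_t,u)$. Apply the mean value theorem and let $t\downarrow0$. Any limit point $p$ of $p_t$ belongs to $P(u)$ and satisfies $\langle\mathcal A(p,u),w-u\rangle\ge0$.

(a)⇒(d). Fix $u_0$. Suppose that one of the continuous functions $W_\varphi(\cdot,u_0)$ is strictly negative on $P(u_0)$. Then it is at most $-2\kappa<0$ on a neighbourhood $\Lambda_0$ of $P(u_0)$, and $P(u)\subset\Lambda_0$ for $u$ near $u_0$. Proposition 8 now contradicts (a). So no such pattern exists.

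Take patterns $\varphi^1,\dots,\varphi^r$ and numbers $t_i>0$. For small $\varepsilon$, place rescaled copies of the $\varphi^i_x$ in disjoint subcubes of $Q$ of volumes $\varepsilon t_i$. The resulting pattern satisfies $W_\varphi=\varepsilon\sum t_iW_{\varphi^i}$. Hence the convex cone generated in $C(P(u_0))$ by the functions $W_\varphi(\cdot,u_0)$ misses the open cone of strictly negative functions.

By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on $P(u_0)$ with $\int W_\varphi(p,u_0)\,d\pi\ge0$ for all $\varphi$. Use patterns equal to a fixed $\psi$ on a single dyadic cube, with $\psi$ in a countable $C^1$-dense subset of $C_c^\infty(Q;\mathbb R^m)$. Lebesgue's differentiation theorem shows that, for a.e. $x$ and all $\psi$,
$$\int\int_0^1\int_QA\big(p,x,u_0(x),\nabla u_0(x)+t\nabla\psi\big):\nabla\psi\,dy\,dt\,d\pi(p)\ge0 .\tag{13}$$
Since $A=L_\xi$, integration in $t$ gives (d). □

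**Corollary 10.** *Let $\Lambda$ be a singleton and assume (H1), (H2). Denote by* (S) *the statement that (1) has a solution for every admissible $K$.*

(a) *Under (H4),* (S) *holds if and only if $L(x,\eta,\cdot)$ is quasiconvex for a.e. $x$ and all $\eta$.*

(b) *If* (S) *holds, then $(A(x,\eta,\xi+\zeta)-A(x,\eta,\xi)):\zeta\ge0$ for a.e. $x$, all $\eta,\xi$ and all $\zeta$ of rank one.*

(c) *If $\min(m,n)=1$ and $a_0$ does not depend on $\xi$, then* (S) *holds if and only if $A(x,\eta,\cdot)$ is monotone for a.e. $x$ and all $\eta$.*

*Proof.* Assume (S). For a singleton $\Lambda$, the derivation of (13) does not use (H4). Apply it to a countable family of functions $u_0\in C_c^\infty$ for which the pairs $(u_0(x),\nabla u_0(x))$ are dense at every $x\in\Omega$. For a.e. $x$ and all $\eta,\xi,\psi$ we obtain
$$\int_0^1\int_QA(x,\eta,\xi+t\nabla\psi):\nabla\psi\,dy\,dt\ge0 .\tag{14}$$
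Under (H4) this is quasiconvexity. The converse in (a) follows from Theorem 9.

Let $\zeta$ have rank one and $0<\theta<1$. Smoothed and cut-off sawtooth functions give test functions with bounded gradients whose distributions tend to $\theta\delta_{(1-\theta)\zeta}+(1-\theta)\delta_{-\theta\zeta}$. For $H(s)=\int_0^sA(x,\eta,\xi+t\zeta):\zeta\,dt$, inequality (14) gives
$$\theta H(1-\theta)+(1-\theta)H(-\theta)\ge H(0).$$
Since $\xi$, $\zeta$ and $\theta$ are arbitrary, $H$ is convex. This proves (b) and the necessity in (c).

For the sufficiency in (c), let $u_k\rightharpoonup u$ and $\limsup\langle Tu_k,u_k-u\rangle\le0$. Monotonicity implies $\langle Tu_k,u_k-u\rangle\to0$. It also implies that every weak limit point $\bar\sigma$ of $\sigma(u_k)$ satisfies
$$\int_\Omega(\bar\sigma-A(x,u,\zeta)):(\nabla u-\zeta)\ge0\qquad(\zeta\in L^q).$$
Minty's argument gives $\bar\sigma=\sigma(u)$. Hence $T$ is pseudomonotone, and Theorem 1 applies. □

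For example, Šverák's rank-one convex quartic [13] is bounded below and is not quasiconvex. Its integral therefore has no stationary point on some admissible subset of $W_0^{1,4}$.

We now turn to general systems. The second construction uses the parameter to push any possible solution along the sequence of Lemma 7. Pushing along a closed ray is the device of Klee's fixed point free maps [9]. Here we must do it by changing only the load.

**Theorem 11.** *Let the coefficients of $T$ satisfy (H1)–(H3). The following statements are equivalent.*

(a) *$T$ is pseudomonotone.*

(b) *For every admissible $K$, every norm continuous $f:[0,1]\to X^*$ and every weakly continuous $P:X\to[0,1]$, there is $u\in K$ with*
$$\langle Tu-f(P(u)),w-u\rangle\ge0\qquad\text{for all }w\in K.\tag{15}$$

*Proof.* If (a) holds, then $T-f\circ P$ is pseudomonotone, and Theorem 1 gives (b). Suppose that (a) fails, and take $u_0,B,v_j,f_0$ from Lemma 7. Put $v_\infty=0$ and
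$$\omega(t)=\sup_{\|h\|\le t}\|T(u_0+h)-Tu_0\|_{X^*}.$$
This function is finite and tends to zero with $t$.

*Step 1: the set.* Put $\varepsilon_j=2^{1-j/2}$ and
$$\Sigma=\Big\{(\mu_i)_{i\ge0}:\mu_i\ge0,\ \sum\mu_i\le1\Big\},\qquad\Sigma_j=\Big\{\mu\in\Sigma:\sum_{|i-j|\le2}\mu_i\ge1-\varepsilon_j\Big\}.$$
Write $v_\mu=\sum\mu_iv_i$. By Lemma 7(a), $\sup_{\mu\in\Sigma_j}\|v_\mu-v_j\|\to0$. By Lemmas 4(b) and 7(b), the nonnegative numbers
$$\rho_j=\sup\big\{\langle T(u_0+v_\mu)-f_0,v_l-v_i\rangle:\ \mu\in\Sigma_j,\ l\in\{j,j+1\},\ 0\le i\le\infty\big\}$$
tend to zero. Choose $\delta_j\in(0,1]$ decreasing to zero so slowly that
$$\delta_j\le2\delta_{j+1},\qquad(\rho_j+\omega(\varepsilon_j))/\delta_j\to0 .$$
Choose also $\tau_j\in(0,2^{-j}]$ with $\omega(\tau_j)<2^{-j}$.

Let $e_j,e_j'\in X$ have norm one and be supported in pairwise disjoint balls inside $B$. Define functionals of norm one by
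$$\langle e_j^*,w\rangle=\int_\Omega|\nabla e_j|^{q-2}\nabla e_j:\nabla w,$$
and define $e_j'^*$ in the same way. Put
$$K=\Big\{u_0+\sum\mu_i(v_i+\delta_ie_i)+\sum\nu_i\tau_ie_i':\ \mu,\nu\in\Sigma\Big\}.$$
Both sequences of vertices are weakly null, so $K$ is convex and weakly compact. The coefficients of $u\in K$ are
$$\mu_i=\langle e_i^*,u-u_0\rangle/\delta_i,\qquad\nu_i=\langle e_i'^*,u-u_0\rangle/\tau_i .\tag{16}$$

Since $T$ is local, every $u\in K$ satisfies $\langle Tu,v_i\rangle=\langle T(u_0+v_\mu),v_i\rangle$ and
$$|\langle Tu-f_0,e_i\rangle|\le\omega(\mu_i\delta_i),\qquad|\langle Tu-f_0,e_i'\rangle|<2^{-i}.\tag{17}$$
Put $g_i=\langle Tu-f_0,v_i+\delta_ie_i\rangle$ and $g_\infty=0$. If $\mu\in\Sigma_j$, then $\mu_i\le\varepsilon_j$ for $|i-j|>2$, while $\delta_i\le4\delta_j$ for $|i-j|\le2$. Consequently, for $\mu\in\Sigma_j$,
$$g_l-g_i\le r_j:=\rho_j+2\omega(\varepsilon_j)+8\delta_j\omega(4\delta_j)\qquad(l\in\{j,j+1\},\ 0\le i\le\infty).\tag{18}$$
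Since $r_j/\delta_j\to0$, we can choose $\beta_j\to0$ with $\beta_j\delta_j>2\max(r_j,r_{j-1})$, where $r_{-1}=0$.

*Step 2: the load and the parameter.* Let $\Theta_j:[0,1]\to[0,1]$ equal 1 at $2^{-j}$, vanish at 0 and at the other points $2^{-i}$, and be affine between consecutive points $2^{-i}$. Define
$$f(p)=f_0+\sum_j\Theta_j(p)\beta_je_j^*+\sum_j2^{-j}(4\Theta_j(p)-1)e_j'^* .$$
This map is norm continuous, including at $p=0$, because $\beta_j\to0$. With $\mu_{-1}=0$, put
$$P(u)=\min\Big\{1,\ \frac18\sum_i2^{-i}(\mu_i+\nu_i)+\sum_i2^{-i/2}\nu_i(1-\mu_{i-1}-\mu_i-\mu_{i+1})_+\Big\}.$$
For $u\notin K$, use the numbers (16) truncated to $[0,1]$. The series converge uniformly, so $P$ is weakly continuous on $X$.

*Step 3: there is no solution.* Suppose that $u$ solves (15), and put $p=P(u)$. If $p=0$, then $u=u_0$. Testing with $w=u_0+v_0+\delta_0e_0$ contradicts Lemma 7(c).

Otherwise $2^{-j-1}\le p\le2^{-j}$ for some $j\ge0$. Only $\Theta_j(p)$ and $\Theta_{j+1}(p)$ can be nonzero, and one of them, say $\Theta_l(p)$, is at least $1/2$.

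Complete $\mu$ and $\nu$ to probability vectors by assigning the missing mass to the index $\infty$. Inequality (15) says that $u$ minimizes the linear functional $Tu-f(p)$ on $K$. Thus $\mu$ and $\nu$ charge only indices that minimize, respectively,
$$g_i-\Theta_i(p)\beta_i\delta_i\qquad\text{and}\qquad\tau_i\big(\langle Tu-f_0,e_i'\rangle+2^{-i}(1-4\Theta_i(p))\big).$$
Both expressions are understood to be zero at $i=\infty$.

By (17), the second expression is negative at $l$ and nonnegative outside $\{j,j+1\}$. Hence $\nu_j+\nu_{j+1}=1$.

It follows that $\mu\in\Sigma_j$. For $j=0$ this holds because $\Sigma_0=\Sigma$. For $j\ge1$, the inequality $P(u)\le2^{-j}<1$ gives
$$2^{-(j+1)/2}\Big(1-\sum_{|i-j|\le2}\mu_i\Big)\le2^{-j}.$$

By (18) and the choice of $\beta_l$, the first expression is strictly smaller at $l$ than at any index outside $\{j,j+1\}$. Hence $\mu_j+\mu_{j+1}=1$. The second series in the definition of $P(u)$ now vanishes, and
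$$p=P(u)\le2^{-j-2}<p,$$
a contradiction. □

**Remark 12.** Constant loads do not suffice in Theorem 11. Take $m=n=q=2$ and
$$L(\xi)=\varepsilon|\xi|^2+\sqrt{1+(\det\xi)^2}.$$
Then (H1)–(H4) hold and $L$ is polyconvex. Minimization therefore solves (15) for every admissible $K$ and every constant $f$.

Let $y\mapsto y+\psi(y)$ be a smooth area preserving twist, with $\psi$ compactly supported in $Q$ and $\operatorname{div}\psi\not\equiv0$. Then
$$\det(\mathrm{Id}+t\nabla\psi)=1+t(1-t)\operatorname{div}\psi .$$
By Jensen's inequality, $E(t)=\int_QL(\mathrm{Id}+t\nabla\psi)$ satisfies $E(1/2)>E(1)$ for small $\varepsilon>0$. So $E'(t)<0$ for some $t>0$. Choose $u_0$ with $\nabla u_0=\mathrm{Id}$ on a cube, and add finer and finer periodic copies of $t\psi$ there. This gives $u_k\rightharpoonup u_0$ with $\lim\langle Tu_k,u_k-u_0\rangle<0$. Thus $T$ is not pseudomonotone, and (15) fails for some $K$, $f$ and $P$.

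**Remark 13.** Theorem 11 does not extend to arbitrary nonlinear operators. On $\ell^2$, with its standard basis $e_k$, let
$$Tx=x-2\sum_k(1-2\|x-e_k\|)_+e_k .$$
Since $\langle Te_k,e_k\rangle=-1$, this Lipschitz operator is not pseudomonotone. Nevertheless (15) is always solvable.

Indeed, keeping only the first $N$ terms gives a compact perturbation of the identity, for which Theorem 1 provides a solution $x_N$. If no $x_N$ solves the original problem, each lies within distance $1/2$ of some $e_k$ with $k>N$. The truncated operator is the identity there, so $x_N$ is the projection of $f(P(x_N))$ onto $K$. Then $(x_N)$ is relatively compact, which is impossible.
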